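# Order cascades in hypergraph community detection: efficient recovery below the Kesten–Stigum limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse block models with a fixed number of communities, efficient recovery is expected to stop at the Kesten–Stigum (KS) limit. We show that this can fail when hyperedge orders are heavy-tailed, already for two communities and bounded mean degree. We study the symmetric assortative hyper stochastic block model on $n$ nodes, with known parameters and a regular tail of orders. We introduce a second signal-to-noise ratio, built from mutual information, which measures whether large hyperedges reveal enough to classify slightly smaller ones. If this ratio exceeds one and orders reach $\sqrt{n\log n}$, a cascade from large to small orders achieves weak recovery in polynomial time, with probability arbitrarily close to one. Below the KS limit, the value one is the exact threshold for belief propagation to amplify a vanishing fraction of revealed labels. It is also the limiting information-theoretic threshold when a tail starting at a large order is added to a non-reconstructible model of bounded order. If the maximum order is $n^\alpha$ with $\alpha<1/2$, the cascade takes time $\exp(\tilde O(n^{1-2\alpha}))$. Below the KS limit we prove a low-degree lower bound for testing with the same exponent.

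## Introduction

The theory of community detection in sparse networks is organized around the KS limit, where the uninformative fixed point of belief propagation (BP) loses linear stability [2]. Efficient algorithms succeed above it [3]. For a fixed number of communities they are conjectured to fail below it, and low-degree lower bounds support this [4,5]. Chin, Mossel, Sohn and Wein [6] crossed the limit efficiently, but only with more than $\sqrt n$ communities.

Hypergraphs of bounded order follow the same pattern. The KS limit was predicted in [7,8] and attained for uniform hypergraphs in [9]. Fernandez, Stephan and Zhu [10] recently attained it for mixtures of orders. Whether it is information-theoretically tight depends on the order and the parameters [11,12].

Li, Schaub and Peel [1] asked how orders and shapes of hyperedges trade off against one another. They proposed signal-to-noise ratios for arbitrary mixtures of orders, and conjectured that the one obtained from BP gives the detectability limit. Their largest data set, however, has 150,346 nodes and orders up to 3,048, well above $\sqrt n\approx388$. It lies far outside the regime of bounded orders.

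Here we show that a different mechanism operates when orders are spread this widely. Suppose that most large hyperedges ignore the communities, while a few are aligned with one. Linear methods average over both kinds. But a large hyperedge can be *classified* from very weak information about its members. Once classified, it supplies information about all of them, which may suffice to classify smaller and more numerous hyperedges. We find the exact condition under which this process sustains itself. To our knowledge, it gives the first efficient recovery below the KS limit in an assortative block model with a fixed number of communities and bounded mean degree.

Related cascades drive bootstrap percolation on power-law graphs [13] and the decoding of LT codes [14]. Starting from an exhaustive search over a small seed is familiar from sparse principal component analysis [15]. The new ingredients here are the threshold, an algorithm that reaches it, and a Lyapunov function that shows it is sharp.

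## Community detection with heavy-tailed hyperedge orders

### The hyper stochastic block model

Fix $q\ge2$, and let $\sigma\in[q]^n$ be a uniformly random partition into $q$ equal communities. Put
$$\chi_a(b)=q\mathbf 1\{a=b\}-1\quad(a,b\in[q]),\qquad \chi_0\equiv0 .$$
The following parameters are known and do not depend on $n$:

- mean degrees $d_\kappa\ge0$ for $\kappa\ge2$, with $\sum_\kappa d_\kappa<\infty$;
- strengths $\lambda_\kappa\in[0,1)$;
- a purity $\theta\in(0,1]$.

The maximum order is $K=K(n)\to\infty$. For each $2\le\kappa\le K$, draw a Poisson number of $\kappa$-hyperedges with mean $nd_\kappa/\kappa$. Each has a hidden *type* $\tau$, equal to $0$ with probability $1-\lambda_\kappa$ and to each $a\in[q]$ with probability $\lambda_\kappa/q$. Its $\kappa$ *slots* are filled independently, with node $v$ chosen with probability
$$\big(1+\theta\chi_\tau(\sigma_v)\big)/n .$$
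We call hyperedges of nonzero type *aligned*. We observe the hypergraph $G$, but neither labels nor types. The *null model* has all $\lambda_\kappa=0$.

For $\theta=1$, this is the symmetric model of [1] with order-dependent parameters, sampled with replacement. In the notation used there, $\lambda_\kappa=(d^{(\kappa)}_{\rm in}-d^{(\kappa)}_{\rm out})/d^{(\kappa)}$. Smaller $\theta$ gives aligned hyperedges a more balanced shape.

The local limit of the model is a hypertree in which each node has $\mathrm{Poisson}(d_\kappa)$ offspring hyperedges of order $\kappa$. Two members of a $\kappa$-hyperedge have label correlation $\mu_\kappa=\theta^2\lambda_\kappa$.

We measure an estimate $\hat\sigma\in[q]^n$ by its overlap
$$\mathrm{ov}(\hat\sigma)=\frac1{n^2}\sum_{u,v}\chi_{\sigma_u}(\sigma_v)\mathbf 1\{\hat\sigma_u=\hat\sigma_v\}=\frac1q\sum_{a,b}\Big(\frac1n\sum_{v:\hat\sigma_v=b}\chi_a(\sigma_v)\Big)^2 .$$
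*Weak recovery* means that the overlap is bounded away from zero. Equivalently, some relabeling of $\hat\sigma$ has accuracy $1/q+\Omega(1)$. We call weak recovery *impossible* if $\mathbb E\,\mathrm{ov}\to0$ for every estimator.

### Two signal-to-noise ratios

The KS ratio is
$$S=\sum_\kappa(\kappa-1)d_\kappa\mu_\kappa^2 .$$

Let $\rho(x)=\sum_{\kappa\ge x}d_\kappa\lambda_\kappa$ be the mean number of aligned hyperedges of order at least $x$ at a node. We call the tail *regular* if, for some $\beta>0$,
$$\lambda_\kappa=\kappa^{-\beta+o(1)}\qquad\text{and}\qquad A:=\lim_{x\to\infty}\frac{x\rho(x)}{\beta\log x}\in[0,\infty)\ \text{ exists.}\tag{T}$$
Summing over dyadic ranges shows that (T) implies $S<\infty$.

For a word $w=(\kappa_1,\dots,\kappa_m)$ of orders, let $N_w=\prod_i(\kappa_i-1)d_{\kappa_i}$ and $\mu_w=\prod_i\mu_{\kappa_i}$. Both equal one for the empty word. The mutual information between two labels with correlation $x$ is
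$$\phi(x)=\tfrac{1+(q-1)x}{q}\log\big(1+(q-1)x\big)+\tfrac{q-1}{q}(1-x)\log(1-x).$$
Define the *information susceptibility*
$$M=\sum_wN_w\,\phi(\theta^2\mu_w).$$
Since $\phi(x)\asymp x^2$, we have $M\asymp1/(1-S)$ for $S<1$, and $M=\infty$ otherwise. Our second signal-to-noise ratio is the **cascade ratio $AM$**.

The motivation is as follows. Suppose we know the types of all hyperedges of order above $\kappa$. This places $\rho(\kappa)$ seeds per node, and each seed spreads a total of $M$ nats along paths in the hypergraph. A $\kappa$-hyperedge therefore collects $\kappa\rho(\kappa)M$ nats about its own type. It needs $\log(1/\lambda_\kappa)$ nats to overcome the prior odds against alignment. The ratio of the two quantities tends to $AM$.

### Clustering by a cascade over orders

We group the orders into geometrically growing layers and proceed as follows. Appendix A gives the details.

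1. Guess the types of the hyperedges in a few top layers.
2. Treat the members of aligned hyperedges as seeds, and propagate their labels a bounded distance through the small hyperedges.
3. Classify the next lower layer by a likelihood-ratio test. Return to step 2 until a large constant order is reached.
4. Round the node scores to a partition. Keep the guess whose partition best predicts a held-out set of hyperedges.

## Detectability limits for heavy-tailed hypergraphs

### Detectability by efficient algorithms

**Theorem 1.** *Assume (T), $A>0$ and $AM>1$. There is $\varepsilon_0>0$ such that, for every $\delta>0$, some algorithm achieves $\mathrm{ov}\ge\varepsilon_0$ with probability at least $1-\delta$ for large $n$, in time*
$$n^{O_\delta(1+n\log n/K^2)} .$$
*It also distinguishes the model from the null model with error at most $\delta$. The time is polynomial if $K\ge\sqrt{n\log n}$.*

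The theorem places no lower bound on $S$. Indeed, deleting all orders below $L$ leaves $A$ unchanged and keeps $M\ge\phi(\theta^2)$, while $S\to0$ as $L\to\infty$.

### Detectability limit of belief propagation

Reveal each label of the limiting hypertree independently with probability $\varepsilon$. Let $\mathcal I(\varepsilon)$ be the mutual information between the root label and the hypertree with its revealed labels. This is the information that BP extracts from the revealed labels.

**Theorem 2.** *Assume (T) and $S<1$.*

*(a) If $AM<1$, then $\mathcal I(\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0$.*

*(b) If $AM>1$, then $\inf_{\varepsilon>0}\mathcal I(\varepsilon)>0$.*

In case (b), the uninformative fixed point is linearly stable, yet arbitrarily few revealed labels destabilize it. This contrasts with trees of bounded degree, where the second eigenvalue determines robust reconstruction [16]. Since $M\to\infty$ as $S\uparrow1$, every tail with $A>0$ moves the limit of BP strictly below the KS limit.

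### Detectability limit for all algorithms

A set of orders is *non-reconstructible* if, on the hypertree it generates, the information about the root carried by the labels at depth $r$ tends to zero. The empty set is one example. For $q=2$, further examples are graphs with $S<1$ [17] and, when $\theta=1$, uniform hypergraphs of order 3 or 4 with $S<1$ [11].

**Theorem 3.** *Assume (T), $S<1$ and $AM<1$, and suppose that the orders at most $R_0$ are non-reconstructible, where $R_0\ge1$. There is $\delta>0$ with the following property. If the degrees $d_\kappa$ with $\kappa>R_0$ are replaced by $d'_\kappa\le d_\kappa$ with $\sum_{\kappa>R_0}d'_\kappa\le\delta$, then weak recovery is impossible, for every $K\to\infty$.*

**Corollary 4.** *Fix a non-reconstructible model of bounded order with KS ratio below one and susceptibility $M_0$. Add to it the orders $\kappa\ge L$ of a tail satisfying (T), with $L$ above its maximum order. Let $K\ge\sqrt{n\log n}$.*

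- *If $AM_0>1$, then for every $L$ weak recovery is possible in polynomial time, in the sense of Theorem 1.*
- *If $AM_0<1$, then for all large $L$ weak recovery is impossible.*

*Proof.* We have $M\ge M_0$, which gives the first claim. For large $L$ we have $S<1$, and $M\to M_0$ by dominated convergence. Apply Theorem 3 to one such model with $AM<1$, and then delete further orders. ∎

Thus the computational and statistical thresholds meet as $L\to\infty$, at a point that is not the KS limit. For example, take $q=2$, $\theta=1$ and a graph with $d_2\lambda_2^2<1$. Add the tail $\lambda_\kappa=\kappa^{-1/2}$, $d_\kappa=\frac A2\kappa^{-3/2}\log\kappa$. Expanding $\phi$ in a power series gives the threshold
$$A\sum_{p\ge1}\frac1{2p(2p-1)\,(1-d_2\lambda_2^{2p})}=1 .$$

### Power-law hypergraphs

**Corollary 5.** *Let $d_\kappa=c\kappa^{1-\gamma}$ and $\lambda_\kappa=\kappa^{-\beta}$, with $\gamma>2$ and $\beta>0$.*

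*(a) If $\gamma+\beta<3$ and $K\ge n^\alpha$ for a fixed $\alpha>1/2$, then for every $c>0$ weak recovery is possible in time $O(n^{1+q/2})$, with probability $1-o(1)$.*

*(b) If $\gamma+\beta\ge3$, then weak recovery is impossible for all small $c$.*

The KS ratio predicts a different boundary, since $S<\infty$ exactly when $\gamma+2\beta>3$. Suppose $\gamma+\beta<3<\gamma+2\beta$ and $\theta=1$, for example $\gamma=5/2$ and $\beta=1/3$. Then $S=O(c)$. The two ratios of [1] are also $O(c)$. The first satisfies $\mathrm{SNR}_{\rm BH}\le S$ by Cauchy–Schwarz, and $\mathrm{SNR}_{\rm BP}$ is at most the mean degree times the mean order. None of the three is therefore a detectability limit for such hypergraphs.

## Additional trade-offs for detecting hypergraph community structure

### Shape against frequency

Vary $\theta$ while holding all $d_\kappa$ and $\mu_\kappa$ fixed. This leaves $S$ and the expected one-mode projections unchanged. The cascade ratio, however, is proportional to
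$$\theta^{-2}\sum_wN_w\,\phi(\theta^2\mu_w).$$
For $A>0$ and $S<1$ it is strictly increasing in $\theta$, because $\phi$ is strictly convex and $\phi(0)=0$. A few pure hyperedges are worth more than many mixed ones with the same pairwise statistics. By Corollary 4, this difference can separate efficient recovery from impossibility.

### Order against running time

A function of $G$ has *degree at most $D$* if, given the number of hyperedges of each order, it is a sum of functions of at most $D$ slots each. This class includes all polynomials of degree $D$ in the incidence matrix. Write $\mathbb P$ for the model and $\mathbb Q$ for the null model.

**Theorem 6.** *Assume $S<1$ and $K<\infty$. There are constants $c,C>0$ such that every function $g$ of degree at most $cn/K^2$ satisfies*
$$|\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g|\le C\sqrt{\mathrm{Var}_{\mathbb Q}\,g}.$$

Let $S<1<AM$ and $K=n^\alpha$ with $\alpha<1/2$. The cascade then tests in time $\exp(O(n^{1-2\alpha}\log^2n))$, while no function of degree $cn^{1-2\alpha}$ strongly separates the two models. The exponents agree under the usual heuristic that degree $D$ corresponds to time $n^{\tilde O(D)}$. For uniform hypergraphs of fixed order, a bound of this kind is due to Kunisky [5].

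## Discussion

With heavy-tailed orders, linear stability no longer determines what can be detected efficiently. A second threshold, $AM=1$, appears, and the largest order sets the cost of reaching it. This does not contradict the KS conjecture for bounded orders. It shows that the bound on the order is an essential hypothesis.

Several questions remain. We do not treat $AM=1$, unequal communities or unknown parameters. Theorem 3 requires a light tail, and some such condition is needed, since even a single large order can be reconstructible below the KS limit [11]. Theorem 6 concerns testing by low-degree functions, so it is evidence of hardness and not a bound on all algorithms. Finally, our results are asymptotic, and we have not examined how strong the effect is in empirical data.

## Appendix A. Analysis of the cascade

We use two standard facts. The first is the identity $q^{-1}\sum_s\chi_a(s)\chi_b(s)=\chi_a(b)$. The second is that, for bounded orders, averages of bounded functions of finite neighborhoods converge in probability to their expectations on the hypertree [9,11].

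Let $\Sigma=\{t\in\mathbb R^q:\ t(a)\ge-1,\ \sum_at(a)=0\}$. We regard each $\chi_b$ as a vector in $\Sigma$. Throughout this appendix we assume (T), $A>0$ and $AM>1$.

### A.1 Weights, layers and scores

**Weights.** Fix integers $R,r,\Delta$ and a number $\zeta\in(0,1)$. Let $G_0$ consist of the hyperedges of order at most $R$. Call a node *good* if its radius-$r$ neighborhood in $G_0$ is a hypertree with at most $\Delta$ nodes.

For good nodes $u,v$ at distance at most $r$, put $W_{uv}=\mu_w$, where $w$ lists the orders along the path between them. Otherwise put $W_{uv}=0$. The matrix $W$ is symmetric and has at most $\Delta$ nonzero entries per row. Define $W$ in the same way on the hypertree, with root $o$. Conditionally on the unlabeled hypertree, whenever $W_{ov}>0$,
$$\mathbb E\big[(1+\theta\chi_b(\sigma_o))(1+\theta\chi_\tau(\sigma_v))\big]=1+\theta^2W_{ov}\chi_\tau(b).\tag{1}$$

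Put
$$\phi_\zeta(x)=\frac1q\sum_b(1+x\chi_1(b))\log(1+\zeta x\chi_1(b)),\qquad M'=\mathbb E\sum_v\phi_\zeta(\theta^2W_{ov}),\qquad V=\theta^4\,\mathbb E\sum_vW_{ov}^2>0.$$
As $\zeta$ increases from $0$ to $1$, $\phi_\zeta$ increases from $0$ to $\phi$. By monotone convergence, we can choose $R,r,\Delta,\zeta$ so that $AM'>1$.

**Layers.** Let $k_j=(1+\eta)^j$. *Layer $j$* consists of the hyperedges with order in $[k_j,k_{j+1})$, and *window $j$* consists of layers $j+1,\dots,j+J$. Put
$$\rho_j=\rho(k_{j+1})-\rho(k_{j+J+1}),\qquad \nu_j=n\rho_j/k_j .$$
By (T),
$$\frac{k_j\rho_j}{\beta\log k_j}\longrightarrow A':=A\,\frac{1-(1+\eta)^{-J}}{1+\eta}.\tag{2}$$
Choose $\eta$ and $J$ so that $A'M'=1+4\xi$ with $\xi>0$, and set $\omega=\min(\xi/A',V/4)$. For large $j$ we have $\nu_j\asymp n\log k_j/k_j^2$. The expected number of aligned hyperedges in layer $j$ or in window $j$ is $O(\nu_j)$.

**Scores.** Suppose we have estimated types on window $j$. Each slot of a hyperedge with estimated type $b\ne0$, occupied by a node $u$, is a *seed* $(u,b)$. If exactly one seed $(u,b)$ has $W_{uv}>0$, counting multiplicity, put
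$$x_v=\theta^2W_{uv}\,\chi_b .$$
Otherwise put $x_v=0$.

**Classification.** For a hyperedge in layer $j$, let $k=\lceil k_j\rceil$ and
$$\Lambda_a=\sum_{v\text{ in its first }k\text{ slots}}\log(1+\zeta x_v(a)).$$
Assign type $a$ if $a$ is the only index with $\Lambda_a\ge(1+2\xi)\beta\log k$. Otherwise assign type $0$.

The cascade starts from initial types on window $j_1$. It classifies layers $j_1,j_1-1,\dots,j_0+1$ in turn, and outputs the scores computed from window $j_0$. We call layer $i$ *accurate* if at most $\epsilon_1\nu_i$ of its hyperedges are misclassified. A window is accurate if all its layers are.

### A.2 The cascade sustains itself

**Proposition A.** *There are constants $\epsilon_1,c_0,C>0$ and $j_0$, where $j_0$ may be taken arbitrarily large, such that the following holds. Let $j_1\ge j_0$ satisfy $k_{j_1+J+1}\le\min(K,\sqrt{n\log n})$. Suppose that the initial types depend only on $\sigma$, on the hyperedges of order at least $k_{j_1+1}$ and their hidden types, and on independent randomness. Then, outside an event of probability $C/\nu_{j_1}+o(1)$, accuracy of window $j_1$ implies that the output satisfies*
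$$\frac1n\sum_v\chi_a(\sigma_v)\,x_v(a)\ge c_0\qquad\text{for all }a\in[q].\tag{3}$$

*Proof.* We take $k_{j_0}>R$. For a function $g$ on $[q]\times\Sigma$, write $\langle g\rangle=n^{-1}\sum_vg(\sigma_v,x_v)$. We use the test functions
$$g_{\tau,a}(s,t)=(1+\theta\chi_\tau(s))\,t(a),\qquad h_a(s,t)=(1+\theta\chi_a(s))\log(1+\zeta t(a)),\qquad g_*(s,t)=\mathbf 1\{t\ne0\}.$$
All are bounded and vanish at $t=0$. Define
$$\bar g=\mathbb E\sum_v\frac1q\sum_b(1+\theta\chi_b(\sigma_o))\,g(\sigma_v,\theta^2W_{ov}\chi_b).$$
By (1),
$$\bar g_{\tau,a}=V\chi_\tau(a),\qquad \bar h_a=M',\qquad \bar g_*\le\Delta .$$

*Step 1: scores from the true types.* Condition on $\sigma$ and $G_0$, and compute the scores from the true types on window $j$. The expected number of seeds $(u,b)$ is $\rho_j(1+\theta\chi_b(\sigma_u))/q$.

Given such a seed and a node $v$ with $W_{uv}>0$, consider the other seeds that reach $v$. Those in other hyperedges number at most $\Delta\rho_j$ in expectation. Those in the same hyperedge number at most $q\Delta k_{j+J+1}/n$ in expectation. The Mecke formula [18] therefore gives
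$$\mathbb E\langle g\rangle=\rho_j\Big[\frac1n\sum_{u,v}\frac1q\sum_b(1+\theta\chi_b(\sigma_u))\,g(\sigma_v,\theta^2W_{uv}\chi_b)+O(\rho_j+k_j/n)\Big].$$
The average inside the bracket does not depend on $j$, and it converges in probability to $\bar g$. We restrict to the event, of probability $1-o(1)$, that it is within $\omega/8$ of $\bar g$ for every test function. The error term is below $\omega/8$ when $j_0$ and $n$ are large.

Adding one aligned hyperedge changes $\langle g\rangle$ by $O(k_j/n)$. The Poincaré inequality for Poisson processes [18] bounds the variance by the integral of the squared add-one change, so
$$\mathrm{Var}\langle g\rangle=O(\nu_jk_j^2/n^2)=O(\rho_j^2/\nu_j).$$
By Chebyshev's inequality, $|\langle g\rangle-\rho_j\bar g|\le\omega\rho_j/2$ for all test functions, except with probability $O(1/\nu_j)$.

*Step 2: scores from accurate types.* Changing the type of one hyperedge changes at most $\Delta k_{j+J+1}$ scores. If window $j$ is accurate, the estimated and true scores therefore differ at no more than $C'\epsilon_1\nu_jk_j=C'\epsilon_1n\rho_j$ nodes. Here $C'$ does not depend on $\epsilon_1$ or $j$. Fix $\epsilon_1$ so small that, on the event of Step 1, the estimated scores satisfy
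$$|\langle g\rangle-\rho_j\bar g|\le\omega\rho_j\qquad\text{for all test functions.}\tag{4}$$

*Step 3: the next layer.* Given $\sigma$, layer $j$ is independent of everything used to compute these scores. Condition on scores satisfying (4). In this step, $o(1)$ refers to $j\to\infty$, uniformly in $n$.

Consider a hyperedge of type $\tau\ne a$. Since $\bar g_{\tau,a}\le0$,
$$\mathbb E\,e^{\Lambda_a}=(1+\zeta\langle g_{\tau,a}\rangle)^k\le e^{\omega k\rho_j}\le k^{\xi\beta+o(1)} .$$
By Markov's inequality, $\Lambda_a$ reaches the threshold with probability at most $k^{-(1+\xi)\beta+o(1)}$.

Now consider a hyperedge of type $a$. By (2) and (4),
$$\mathbb E\Lambda_a=k\langle h_a\rangle\ge(1+3\xi-o(1))\beta\log k,\qquad \mathrm{Var}\,\Lambda_a=O(k\langle g_*\rangle)=O(\log k).$$
So $\Lambda_a$ misses the threshold with probability $O(1/\log k)$.

The number of misclassified hyperedges in layer $j$ is Poisson. Since $\lambda_\kappa=k^{-\beta+o(1)}$ throughout the layer, its mean is at most
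$$\sum_{\kappa\in[k_j,k_{j+1})}\frac{nd_\kappa}\kappa\Big(qk^{-(1+\xi)\beta+o(1)}+O\big(\lambda_\kappa/\log k\big)\Big)=o(\nu_j).$$
For large $j_0$ this is at most $\epsilon_1\nu_j/2$. Layer $j$ is then accurate except with probability $O(1/\nu_j)$.

*Step 4: induction.* The failure probabilities sum to $O(\sum_{j_0\le j\le j_1}1/\nu_j)=O(1/\nu_{j_1})$. Outside these failures, (4) holds at $j_0$. The left side of (3) equals $(\langle g_{a,a}\rangle-\langle g_{0,a}\rangle)/\theta$, which is at least $(V-2\omega)\rho_{j_0}$. Take $c_0=V\rho_{j_0}/2$. ∎

### A.3 Rounding and validation

Round the scores independently, setting $\hat\sigma_v=a$ with probability $(1+x_v(a))/q$. If (3) holds, then $\mathrm{ov}(\hat\sigma)\ge c_0^2/q^2-o(1)$ with high probability.

Since $A>0$, there is an order $\kappa_*>R$ with $d_{\kappa_*}\lambda_{\kappa_*}>0$. Take $k_{j_0}>\kappa_*$, so that the cascade never uses this order. Let $p_b$ be the fraction of nodes with $\hat\sigma_v=b$. Let $T(\hat\sigma)$ be the fraction of $\kappa_*$-hyperedges whose first two slots receive equal labels, minus $\sum_bp_b^2$. Averaging over the hidden type gives
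$$\mathbb E\,T(\hat\sigma)=\mu_{\kappa_*}\mathrm{ov}(\hat\sigma).$$

With high probability there are $\Theta(n)$ such hyperedges. Hoeffding's inequality then shows that $T$ is within $o(1)$ of its mean, simultaneously for any $e^{o(n)}$ candidates constructed without them. Maximizing $T$ thus selects a candidate whose overlap is within $o(1)$ of the best. Under the null model, all these values of $T$ are $o(1)$.

### A.4 Three ways to start

**Proof of Theorem 1.** Let $j_1$ be maximal with $k_{j_1+J+1}\le\min(K,\delta'\sqrt{n\log n})$, where $\delta'<1$. Write $k=k_{j_1}$ and $\nu=\nu_{j_1}$. For large $n$ we have $\nu=\Omega(\delta'^{-2})$, with a constant independent of $\delta'$.

Except with probability $O(1/\nu)$, window $j_1$ contains at most $C\nu$ aligned hyperedges and at most $\nu k^{2\beta}$ hyperedges in total. Abort if the second bound fails. Otherwise, run the cascade from every assignment with at most $C\nu$ nonzero types. The logarithm of the number of assignments is
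$$O(\nu\log k)=O(n\log^2k/k^2).$$
This is $o(n)$, and it is also $O_{\delta'}(\log n+n\log^2n/K^2)$.

One of the assignments is the true one, and Proposition A applies to it. Section A.3 then yields an estimate with overlap at least $\varepsilon_0=c_0^2/(2q^2)$. Thresholding the maximum of $T$ yields the test. The failure probability is $O(\delta'^2)+o(1)$, so it suffices to take $\delta'$ small. ∎

**Proof of Theorem 2(b).** Reveal each label of the finite model with probability $\varepsilon$. For a hyperedge of type $\tau$, the average over its slots of $\chi_a(\sigma_v)\mathbf 1\{v\text{ revealed}\}$ has mean $\theta\varepsilon\chi_\tau(a)+o(1)$. Assign type $a$ if $a$ is the only index for which this average exceeds $\theta\varepsilon/2$, and type $0$ otherwise.

By Hoeffding's inequality, the error probability is at most $qe^{-c(\varepsilon)\kappa}=o(\lambda_\kappa)$. For a large constant $j_1=j_1(\varepsilon)$, window $j_1$ is therefore accurate with high probability. Since $\nu_{j_1}=\Theta(n)$, (3) also holds with high probability.

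Each output score is a function of a bounded neighborhood, using bounded orders only. Passing to the hypertree gives $\mathbb E[\chi_1(\sigma_o)x_o(1)]\ge c_0$, and $c_0$ does not depend on $\varepsilon$. This expectation would vanish if $x_o$ were independent of $\sigma_o$. Pinsker's inequality now bounds $\mathcal I(\varepsilon)$ below by a positive constant. ∎

**Proof of Corollary 5(a).** Fix $A>1/\phi(\theta^2)$. Keep each $\kappa$-hyperedge with probability $\min(1,A\beta c^{-1}\kappa^{\gamma+\beta-3}\log\kappa)$. The thinned model satisfies (T) with this $A$, and $AM>1$.

Choose $s>0$ so small that $1/2+2s<\min(\alpha,1)$ and $(1/2+2s)(\gamma+\beta-1)<1$. Consider the original hyperedges with order in $[n^{1/2+2s},2n^{1/2+2s}]$. With high probability there are $O(n^{1/2-2s})$ of them, and every type occurs among them.

Let $U_a$ be the node set of the first one of type $a$. With high probability, $|U_a|\asymp n^{1/2+2s}$ and $\chi_\tau(\sigma_v)$ has average $\theta\chi_\tau(a)+o(1)$ on $U_a$. Choose $j_1$ with $k_{j_1}\asymp n^{1/2-s}$. For a $\kappa$-hyperedge of type $\tau$ in window $j_1$, the number of slots in $U_a$ is binomial with mean
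$$(1+\theta^2\chi_\tau(a)+o(1))\,\kappa|U_a|/n,\qquad\text{where }\ \kappa|U_a|/n\asymp n^s .$$
Compare this number with $(1+\theta^2/2)\kappa|U_a|/n$. By Chernoff's bound, this classifies the whole window correctly with high probability. Since $\nu_{j_1}\to\infty$, (3) follows with high probability.

Try all $q$-tuples of hyperedges in the above range, and validate as in A.3. Each trial costs $O(n\log n)$, so the total is $O(n^{1+q/2})$. ∎

*Remark.* The algorithm does not exploit repeated nodes. For $\theta=1$, its analysis also applies when hyperedges are sampled without replacement. Slot marginals are unchanged, and the mean of $T$ changes by $O(1/n)$. The exponential-moment and variance bounds persist by [19, Theorem 4].

## Appendix B. Belief propagation and impossibility

Throughout this appendix we assume (T), $S<1$ and $AM<1$. We use the channel formalism of [11]. The strategy of entering a neighborhood of the trivial channel and then contracting follows [20].

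### B.1 A Lyapunov function

Identify a symmetric channel $P$ with the law of the centered posterior $t\in\Sigma$, where $t(a)=q\,\mathbb P(\text{label}=a\mid\text{observation})-1$. This law is permutation invariant and has mean zero. Define
$$\Phi(t)=\frac1q\sum_a(1+t(a))\log(1+t(a)),\qquad f(t)=\sum_wN_w\,\Phi(\theta\mu_wt),$$
and put $F(P)=\mathbb Ef(t)$ and $I(P)=\mathbb E\,\Phi(\theta t)$.

The function $f$ is convex, and $f(t)\asymp\Phi(t)\asymp|t|^2$. Hence $F\asymp I\asymp\mathbb E|t|^2$. Moreover,
$$f(\theta\chi_b)=M,\qquad f(t)=\Phi(\theta t)+\sum_\kappa(\kappa-1)d_\kappa f(\mu_\kappa t).\tag{5}$$
Since $\sup_\kappa\mu_\kappa<1$, the function $f(t)-\Phi(\theta t)$ is $C^4$ on all of $\Sigma$.

Let $H_\kappa P$ be the channel from one member of a $\kappa$-hyperedge to observations of the other members through $P$. Take $t_1,\dots,t_{\kappa-1}$ independent with law $P$, and put
$$\ell_a=\prod_i(1+\theta t_i(a)),\qquad \bar\ell=\frac1q\sum_a\ell_a,\qquad Z=1-\lambda_\kappa+\lambda_\kappa\bar\ell .$$
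Bayes' rule gives
$$F(H_\kappa P)=\mathbb E[Zf(t')],\qquad t'(a)=\theta\lambda_\kappa(\ell_a-\bar\ell)/Z.\tag{6}$$

Write $P\star Q$ for the combination of two conditionally independent observations. The BP operator $\mathcal B_\varepsilon$ combines $\mathrm{Poisson}(d_\kappa)$ copies of each $H_\kappa P$ with a channel that reveals the label with probability $\varepsilon$.

**Lemma B1.** *Let $\Gamma$ be $C^4$ on $\Sigma^m$ with $\Gamma(0)=0$, and let $t_1,\dots,t_m$ be independent and centered. Then*
$$\Big|\mathbb E\Gamma(t_1,\dots,t_m)-\sum_i\mathbb E\Gamma(0,\dots,t_i,\dots,0)\Big|\le C_\Gamma\sum_{i<j}\mathbb E|t_i|^2\,\mathbb E|t_j|^2 .$$

*Proof.* By telescoping, the difference is a sum over pairs $i<j$ of mixed differences
$$\Gamma(t,t')-\Gamma(t,0)-\Gamma(0,t')+\Gamma(0,0)$$
in variables $i$ and $j$, with the other variables frozen. Let $\mathsf T$ and $\mathsf T'$ subtract the first-order Taylor polynomial at zero in $t$ and $t'$, respectively. Because $t$ and $t'$ are independent and centered, the mixed difference has the same expectation as $\mathsf T\mathsf T'\Gamma$. The integral form of the remainder gives $|\mathsf T\mathsf T'\Gamma|\le C|t|^2|t'|^2$. ∎

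**Lemma B2.** *There is $C_1>0$ such that $F(P\star Q)\le F(P)+F(Q)+C_1F(P)F(Q)$ for all $P,Q$.*

*Proof.* If $\theta=1$, the term $\mathbb E\Phi(t)$ is a mutual information, which is subadditive under $\star$. In that case let $\tilde f=f-\Phi$. If $\theta<1$, let $\tilde f=f$. Either way, $\tilde f$ is $C^4$ on $\Sigma$.

The combined posterior $t''$ satisfies $1+t''(a)=(1+t(a))(1+t'(a))/Z$, where $Z=q^{-1}\sum_a(1+t(a))(1+t'(a))$. The law of $(t,t')$ has density $Z$ with respect to $P\otimes Q$. Put $\Gamma=Z\tilde f(t'')$, with $\Gamma=0$ where $Z=0$.

Where $\min(\|t\|_\infty,\|t'\|_\infty)\le1/2$, we have $Z\ge1/2$. There $\Gamma$ is $C^4$, and $|\mathsf T\mathsf T'\Gamma|\le C|t|^2|t'|^2$. Elsewhere the same bound holds, because $\mathsf T\mathsf T'\Gamma$ is bounded and $|t||t'|\ge1/4$. We conclude as in Lemma B1. ∎

Thus $1+C_1F$ is submultiplicative under $\star$. Averaging over the Poisson counts gives
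$$1+C_1F(\mathcal B_\varepsilon P)\le\exp\Big(C_1\Big[\varepsilon\|f\|_\infty+\sum_\kappa d_\kappa F(H_\kappa P)\Big]\Big).\tag{7}$$

### B.2 Contraction

**Lemma B3.** *There are $c,F_0>0$ such that $\sum_\kappa d_\kappa F(H_\kappa P)\le(1-2c)F(P)$ whenever $F(P)\le F_0$.*

*Proof.* Write $F=F(P)$ and $I=I(P)$, and assume $I>0$. Asymptotics refer to $I\to0$. Choose $\eta\in(0,1)$ with $AM<1-\eta$, and put
$$\kappa^\dagger=(1-\eta)\beta I^{-1}\log(1/I).$$
Let $R$ be a large constant such that $\lambda_\kappa\le1/2$ for $\kappa>R$. We split the orders into four ranges.

*(i) $\kappa\le R$.* Since $\lambda_\kappa<1$, the vector $t'$ in (6) stays in a compact subset of the interior of $\Sigma$. So $Zf(t')$ is $C^4$. When only $t_i$ is nonzero, $Z=1$ and $t'=\mu_\kappa t_i$. By Lemma B1 and (5), this range contributes at most
$$\sum_{\kappa\le R}(\kappa-1)d_\kappa\,\mathbb Ef(\mu_\kappa t)+O_R(I^2)\le F-I+O_R(I^2).$$

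*(ii) $R<\kappa\le1/I$.* Since $Z\ge1/2$,
$$F(H_\kappa P)\le C\lambda_\kappa^2\,\mathbb E(\ell_1-1)^2=C\lambda_\kappa^2\big[(1+\theta^2\mathbb E\,t(1)^2)^{\kappa-1}-1\big]\le C'(\kappa-1)\lambda_\kappa^2I .$$
The constants do not depend on $R$. Because $S<\infty$, this range contributes at most $\delta_RI$, where $\delta_R\to0$ as $R\to\infty$.

*(iii) $1/I<\kappa\le\kappa^\dagger$.* Choose $s\in(0,1]$ with $(1+s)q^s(1-\eta)<1$. With $y=\lambda_\kappa\bar\ell$,
$$Zf(t')\le Cy^2/Z\le2C\min(y^2,y)\le2Cy^{1+s}.$$
For $z\in[-1,q-1]$, a comparison of second derivatives gives
$$(1+z)^{1+s}\le1+(1+s)z+s(1+s)q^s\big[(1+z)\log(1+z)-z\big].$$
Take $z=\theta t(a)$. By symmetry, the last bracket has expectation $I$. Using convexity of $y^{1+s}$, we obtain
$$F(H_\kappa P)\le C\lambda_\kappa^{1+s}\,\mathbb E\ell_1^{1+s}\le C\lambda_\kappa^{1+s}\exp\big(s(1+s)q^s\kappa I\big).$$
In this range $\kappa I\le(1-\eta)\beta\log\kappa$. Since $\lambda_\kappa^s=\kappa^{-\beta s+o(1)}$, the bound is at most $\lambda_\kappa I^{c'}$ for some $c'>0$. The range contributes at most
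$$I^{c'}\rho(1/I)=O\big(I^{1+c'}\log(1/I)\big)=o(I).$$

*(iv) $\kappa>\kappa^\dagger$.* Revealing the hidden type can only increase $F$, because $f$ is convex. The posterior is then $\theta\chi_\tau$, so $F(H_\kappa P)\le\lambda_\kappa M$ by (5). This range contributes at most
$$M\rho(\kappa^\dagger)=\Big(\frac{AM}{1-\eta}+o(1)\Big)I .$$

The total is at most
$$F-\Big(1-\frac{AM}{1-\eta}-\delta_R-o(1)\Big)I .$$
Choose $R$ large and then $F_0$ small, and use $I\asymp F$. ∎

Decrease $F_0$ if necessary. By (7), for all small $\varepsilon$ and all $P$ with $F(P)\le F_0$,
$$F(\mathcal B_\varepsilon P)\le(1-c)F(P)+C\varepsilon\le F_0.\tag{8}$$
This remains true, with the same $F$, if the degrees in $\mathcal B_\varepsilon$ are decreased.

**Proof of Theorem 2(a).** Iterating (8) from the trivial channel gives $F\le C\varepsilon/c$ at every depth. The mutual information is $\mathbb E\Phi(t)=O(F)$. Let the depth tend to infinity. ∎

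### B.3 Proof of Theorem 3

**The hypertree.** Let $\mathrm{Id}$ be the channel that reveals the label. By non-reconstructibility, there is a depth $r_0$ at which the orders at most $R_0$, started from $\mathrm{Id}$, give $F\le F_0/2$. Let $N_0<\infty$ be the expected number of nodes of their hypertree up to that depth.

Fix $L>R_0$, and put $\varepsilon_L=1-\exp(-\sum_{\kappa>L}d'_\kappa)\le\delta$. Let $\mathcal B$ be the BP operator of the modified model, truncated at order $L$, with revealing probability $\varepsilon_L$.

With probability at least $1-2\delta N_0$, none of the above nodes has a revealed label or an additional hyperedge. For small $\delta$ this gives
$$F(\mathcal B^{r_0}\mathrm{Id})\le F_0/2+2\delta N_0\|f\|_\infty\le F_0 .$$
By (8),
$$\limsup_{r\to\infty}F(\mathcal B^r\mathrm{Id})\le C\varepsilon_L/c.\tag{9}$$

**The finite hypergraph.** We adapt the reduction of [21]. Let $U$ be the set of nodes that lie in a hyperedge of order above $L$. Given $\sigma$, each slot is marginally uniform. So a $\kappa$-hyperedge meets a fixed set of $m$ nodes with probability at most $\kappa m/n$, and this bound is asymptotically exact for fixed $\kappa$.

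By dominated convergence, $U$ avoids the set with probability tending to $(1-\varepsilon_L)^m$. Thus $U$ is locally an independent sample with density $\varepsilon_L$. Let $Y$ be the set of isolated nodes other than nodes $1$ and $2$. The same calculation with $m=1,2$ shows that, with high probability, $Y$ contains $(p+o(1))n$ nodes of each community, for a constant $p>0$.

Let $B$ be the set of nodes outside $U$ at distance less than $r$ from node $1$, using orders at most $L$. Its size is bounded in probability, and $2\notin B$ with high probability. Reveal all labels outside $B\cup Y$. The posterior of $\sigma_B$ is then proportional to
$$\frac{|Y|!}{\prod_an_a!}\prod_{e\cap B\ne\emptyset}\Omega_e(\sigma),\qquad \Omega_e(\sigma)=1-\lambda_{|e|}+\frac{\lambda_{|e|}}q\sum_a\prod_{v\in e}(1+\theta\chi_a(\sigma_v)).$$
Here $n_a$ is the number of labels $a$ that $Y$ must contain to balance the communities.

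Each $n_a$ equals $(p+o(1))n$ and varies by at most $|B|$ as $\sigma_B$ varies. The multinomial factor is therefore constant up to a factor $1+o(1)$. Every hyperedge meeting $B$ has order at most $L$, and the neighborhood is a hypertree with high probability. The remaining product is thus the hypertree posterior, given the labels at depth $r$ and those in $U$.

The centered posterior $t$ of $\sigma_1$ hence converges in law to $\mathcal B^r\mathrm{Id}$. Since $\sigma_2$ has been revealed,
$$\mathbb E\big|\mathbb E[\chi_{\sigma_1}(\sigma_2)\mid G]\big|\le\mathbb E\|t\|_\infty+o(1)\le C\sqrt{F(\mathcal B^r\mathrm{Id})}+o(1).$$
By exchangeability, every estimator has $\mathbb E\,\mathrm{ov}$ at most $q/n$ plus the left side. Let $n$, then $r$, then $L$ tend to infinity, and use (9). ∎

**Proof of Corollary 5(b).** Here $x\rho(x)$ is bounded, so $A=0$. Fix a density at which $S<1$, and apply Theorem 3 with $R_0=1$. ∎

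## Appendix C. The low-degree bound

We use the overlap method of [4,5], with a final Laplace estimate as in [22].

The numbers of hyperedges have the same law under $\mathbb P$ and $\mathbb Q$. Given these numbers, the slots are independent and uniform under $\mathbb Q$. The likelihood ratio is $\mathcal L=\mathbb E_\sigma\prod_e\Omega_e(\sigma)$. By Cauchy–Schwarz, it suffices to bound the $L^2(\mathbb Q)$ norm of its projection $\mathcal L^{\le D}$ onto functions of degree at most $D$.

Expand
$$\Omega_e(\sigma)=1+\lambda_{|e|}\sum_{T}\theta^{|T|}\,\frac1q\sum_a\prod_{v\in T}\chi_a(\sigma_v),$$
where $T$ ranges over the sets of at least two slots of $e$. Single slots contribute nothing, because $\sum_a\chi_a=0$. As $\sigma$ is balanced, each term is centered in each of its slots. Terms of $\prod_e\Omega_e$ with different slot sets are therefore orthogonal, and the projection keeps those with at most $D$ slots.

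For independent partitions $\sigma,\sigma'$, put
$$X_{ab}=\frac1n\sum_v\chi_a(\sigma_v)\chi_b(\sigma'_v),\qquad \varrho^2=q^{-2}\sum_{a,b}X_{ab}^2 .$$
Consider the terms of $\Omega_e(\sigma)$ and $\Omega_e(\sigma')$ indexed by the same set of $p$ slots. Their inner product is $\lambda_{|e|}^2\theta^{2p}q^{-2}\sum_{a,b}X_{ab}^p$. Since $|X_{ab}|\le q\varrho$, its absolute value is at most $\lambda_{|e|}^2\theta^4q^{p-2}\varrho^p$.

Averaging over the Poisson counts gives $\|\mathcal L^{\le D}\|^2\le\mathbb E\sum_{p\le D}c_p\varrho^p$. The coefficients $c_p\ge0$ are defined by
$$\sum_pc_pz^p=\exp\Big(n\sum_{\kappa\le K}\frac{d_\kappa\mu_\kappa^2}\kappa\sum_{p\ge2}\binom\kappa pq^{p-2}z^p\Big)\le\exp\Big(\tfrac12nSz^2e^{qKz}\Big).$$
The inequality holds for $z\ge0$, because $\binom\kappa p\le\binom\kappa2K^{p-2}/(p-2)!$.

Fix $S<S'<S''<1$, and define $r_0$ by $S'(1+qr_0)=S''$. Choose $c_1\in(0,r_0/2]$ with $Se^{qc_1}\le S'$. Put $z_0=c_1/K$, and suppose that $D\le S'nz_0^2$.

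If $\varrho\le z_0$, then $\sum_{p\le D}c_p\varrho^p\le\exp(S'n\varrho^2/2)$. If $\varrho>z_0$, the sum is at most $(\varrho/z_0)^D\exp(S'nz_0^2/2)$. Since $\frac12+\log y\le\min(y^2/2,y)$, in both cases
$$\sum_{p\le D}c_p\varrho^p\le\exp\big(S'n\min(\varrho^2/2,\ z_0\varrho)\big).\tag{10}$$

Let $n_{ab}=n(1+X_{ab})/q^2$ be the number of nodes labeled $a$ by $\sigma$ and $b$ by $\sigma'$. The relative entropy of this table satisfies
$$\mathcal D=q^{-2}\sum_{a,b}(1+X_{ab})\log(1+X_{ab})\ge\frac{\varrho^2}{2(1+q\varrho)} .$$
Treating $\varrho\le r_0$ and $\varrho>r_0$ separately shows that the exponent in (10) is at most $S''n\mathcal D$.

A given table has probability $((n/q)!)^{2q}/(n!\prod_{a,b}n_{ab}!)$. By Stirling's formula this is at most $Cn^{-(q-1)^2/2}e^{-n\mathcal D}$ when all $|X_{ab}|\le1/2$, and at most $n^Ce^{-n\mathcal D}$ always. Hence
$$\|\mathcal L^{\le D}\|^2\le Cn^{-(q-1)^2/2}\sum_{\text{tables}}e^{-c'n\varrho^2}+n^{C'}e^{-c'n}=O(1).$$
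The last step holds because the tables lie in a lattice of dimension $(q-1)^2$ and $n\varrho^2\asymp n^{-1}\sum_{a,b}(n_{ab}-n/q^2)^2$. This proves Theorem 6 with $c=S'c_1^2$. ∎
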